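\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PICK}{\texttt{PICK}}
\newcommand{\CNPICK}{\texttt{CN-PICK}}
\newcommand{\etamax}{\eta_{\mathrm{MAX}}}

\title{Communication-Aware Collaborative Learning from Fresh Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Heinecke, and Reyzin showed that $k$ players can collaboratively PAC learn
a class of VC-dimension $d$ while communicating only
$\tilde O(d\log(k)\log(1/\epsilon))$ examples, and drawing essentially no more
than they would if communication were free. We give a short proof of this
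theorem. Each transmitted example is selected from a fresh batch of
$\lceil 1/\epsilon\rceil$ examples. A multiplicative weights calculation on one
random batch then bounds the true error of a majority vote directly. The only
outside result used is the VC theorem at constant accuracy. The proof lowers the
communication to $O(d\log(k/\epsilon))$ examples and gives all players the same
classifier. We then extend it to classification noise at rates that are at most
$\epsilon$ and bounded away from $1/2$.
\end{abstract}

\section{Introduction}

In the collaborative PAC model of \citet{BHPQ17}, each of $k$ \emph{players} has
its own distribution, and one unknown concept labels all of their data. In
\emph{personalized} learning, every player must end with a classifier of error at
most $\epsilon$ on its own distribution. In \emph{centralized} learning, these
classifiers must also coincide. Pooling data lets the players draw far fewer
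examples than they would need separately, but the pooled data must be transmitted.

The main result of \citet[Theorems 9 and 10]{BHR21} is that very little has to be
transmitted. Their personalized learner communicates
$\tilde O(d\log(k)\log(1/\epsilon))$ examples and
$\tilde O(k\log(d)\log(1/\epsilon))$ further bits. When $k\ln(k)=O(d)$, it draws
$\tilde O(\log(k)\,d/\epsilon)$ examples. It runs a complete boosting algorithm
inside each round of a collaborative learning algorithm. The inner loop rests on
the training error analysis of AdaBoost, a distributed simulation on stored
samples, a bound on the VC-dimension of voting classifiers, and the PAC bound at
accuracy $\epsilon$. The outer loop rests on a test analyzed by two-sided Chernoff
bounds and on an argument that half of the players finish in each round.

We prove the theorem with a single loop and two elementary lemmas. Whenever a
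player needs an example, it draws a fresh batch of $\lceil1/\epsilon\rceil$
examples, selects one according to the boosting weights, and discards the rest.
A hypothesis that does well on the selected example does well, on average, under
the boosting weights of an \emph{unseen} batch. The usual training error
calculation therefore applies to test data, and no generalization bound for the
vote is needed. The same procedure reduces testing to one selected example per
player per round.

The resulting Theorem~\ref{main} implies the personalized theorem in full, along
with its centralized counterpart. Its entire proof is in Section~\ref{noiseless}.
Section~\ref{noisy} is a separate extension to noisy labels, with proofs in the
Appendix.

\section{Previous work}

The closest work is that of \citet{BHR21}, who combine the personalized learner of
\citet{BHPQ17} with the distributed boosting of \citet{BBFM12}. Related protocols
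boost on stored samples \citep{DPSV12,KLMY19,FMM22}. We take the idea of doubling
the weights of poorly served players from \citet{CZZ18} and \citet{NZ18}, whose
algorithms train a hypothesis of error $O(\epsilon)$ in every round. Updating such
weights from unbiased sampled losses is also known \citep{HJZ22,SS26}.

The product identity in Lemma~\ref{batch} is the standard one behind weighted
majority and AdaBoost \citep{LW94,FS97}. Boosting from fresh examples goes back to
\citet{Schapire90} and \citet{Freund95}, who filter by rejection sampling. Keeping
the filtered distributions close to the original one is the subject of smooth
boosting \citep{BG02,Servedio03}. Our selection rule is instead the
sampling/importance resampling of \citet{Rubin88}. Working with the expectation
of a batch objective, in place of a population objective, parallels the treatment
of robust optimization by \citet{LCDS20}. What we add is the use of this rule to
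bound the true error of a vote, and the resulting proof.

\section{Background}

Let $H$ be a class of functions $X\to\{0,1\}$ of VC-dimension $d\ge1$, satisfying
the usual measurability conditions. Let $k\ge 2$ and $\epsilon,\delta\in(0,1)$.
Player $i$ can draw independent examples $(x,h^*(x))$ with $x\sim D_i$, where
$h^*\in H$ is unknown. Write $\err_{D_i}(h)=\Pr_{x\sim D_i}[h(x)\ne h^*(x)]$. For a
distribution $Q$ on labeled examples, write $\err_Q(h)=\Pr_{(x,y)\sim Q}[h(x)\ne y]$.

We work in the model of \citet{BHR21}. The players and a coordinating center know
$H,k,\epsilon,\delta$ and post messages on a blackboard that all can read.
\emph{Sample complexity} counts all examples drawn. \emph{Communication} counts
the examples posted and, separately, any further bits. As in that paper, the
output may be a vote of members of $H$, and $\tilde O$ hides logarithmic factors
and the dependence on $\delta$.

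We use one classical result, and only for constant $\gamma$.

\begin{theorem}[\citealp{VC71}]\label{vc}
For every $\gamma>0$ there is an integer $c_\gamma$ with the following property.
Let $\mathcal A$ be a family of sets of VC-dimension at most $d$, let $P$ be a
distribution, and let $\hat P$ be the empirical distribution of $m\ge c_\gamma d$
independent draws from $P$. Then
$\E\sup_{A\in\mathcal A}|\hat P(A)-P(A)|\le\gamma$.
\end{theorem}

The error sets $\{(x,y):h(x)\ne y\}$, $h\in H$, have VC-dimension $d$. Hence a
member of $H$ chosen to be consistent with $c_\gamma d$ independent examples has
expected error at most $\gamma$.

\section{Communication-aware personalized learning}\label{noiseless}

Algorithm~\ref{alg} is the protocol, and Table~\ref{costs} compares its costs with
earlier ones. Its parameters are
\[
n=\lceil 1/\epsilon\rceil,\qquad m=c_{1/40}\,d,\qquad T=\lceil 50\ln(kn/\delta)\rceil .
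\]
Given hypotheses $h_1,\dots,h_t$, the weight of a labeled example is
\[
w_t(x,y)=2^{|\{s\le t\,:\,h_s(x)\ne y\}|},\qquad\text{so that } w_0=1 .
\]
Everyone selects $h_t$ from the posted examples by the same fixed rule, so no
hypothesis is ever transmitted.

\begin{algorithm}[ht]
\caption{Collaborative Learning from Fresh Batches}\label{alg}
\DontPrintSemicolon
Set $u_{i,0}=1$ for every player $i$\;
\For{$t=1,\dots,T$}{
(1) The center draws $m$ players independently, with probabilities
$p_{i,t}=u_{i,t-1}/\sum_j u_{j,t-1}$, and posts the number of times $m_i$ that each
player $i$ was drawn\;
(2) Each player $i$ posts the results of $m_i$ calls to $\PICK(i,t)$\;
(3) Everyone selects $h_t\in H$ consistent with these $m$ examples\;
(4) Each player $i$ privately calls $(x,y)\leftarrow\PICK(i,t)$ and posts the bit
$b_{i,t}=\one[h_t(x)\ne y]$\;
(5) Set $u_{i,t}=2^{b_{i,t}}u_{i,t-1}$ for every $i$\;
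}
\KwRet{\textup{the majority vote $f$ of $h_1,\dots,h_T$, with ties labeled $0$}}\;
\BlankLine
\SetKwProg{Proc}{Procedure}{}{}
\Proc{\textup{$\PICK(i,t)$}}{
Draw $n$ fresh labeled examples from $D_i$\;
\KwRet{\textup{one of them, chosen with probability proportional to $w_{t-1}$}}\;
}
\end{algorithm}

\begin{table}[ht]
\centering
\caption{Costs of personalized learning for constant $\delta$ and $k\ln(k)=O(d)$}
\label{costs}
\def\arraystretch{1.35}
\begin{tabular}{l|c|c|}
\cline{2-3}
 & \textbf{Examples drawn} & \textbf{Examples posted}\\ \cline{2-3}
Learning separately & $\tilde O(kd/\epsilon)$ & $0$\\ \cline{2-3}
\citet{BHPQ17} & $\tilde O(\log(k)\,d/\epsilon)$ & $\tilde O(\log(k)\,d/\epsilon)$\\ \cline{2-3}
\citet{BHR21} & $\tilde O(\log(k)\,d/\epsilon)$ & $\tilde O(d\log(k)\log(1/\epsilon))$\\ \cline{2-3}
Algorithm~\ref{alg} & $O(\log(k/\epsilon)\,d/\epsilon)$ & $O(d\log(k/\epsilon))$\\ \cline{2-3}
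\end{tabular}
\end{table}

Let $Q_{i,t}$ be the distribution of the example returned by $\PICK(i,t)$, and let
\[
q_{i,t}=\err_{Q_{i,t}}(h_t).
\]
We first show that $f$ is accurate for player $i$ if $\sum_t q_{i,t}$ is a small
constant fraction of $T$. We then show that the weights $u_{i,t}$ make this true
for all players at once.

\subsection{The error of the majority vote}

For given $D_i$ and $h^*$, the number $q_{i,t}$ is determined by $h_1,\dots,h_t$.
The next lemma holds for every sequence of hypotheses, so it does not matter that
the algorithm chooses them adaptively.

\begin{lemma}\label{batch}
Fix any $h_1,\dots,h_T$ and any player $i$. If
$\ln n+\sum_{t=1}^T q_{i,t}\le T/5$, then the majority vote $f$ satisfies
$\err_{D_i}(f)\le\epsilon$.
\end{lemma}

\begin{proof}
Draw one batch of $n$ independent labeled examples from $D_i$. Let $W_t$ be its
total weight under $w_t$, and let $\phi_t$ be the fraction of $W_{t-1}$ carried by
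the examples that $h_t$ mislabels. Then $W_0=n$ and $W_t=W_{t-1}(1+\phi_t)$.
Moreover, $\phi_t$ is the probability that $\PICK(i,t)$, had it drawn this batch,
would return an example mislabeled by $h_t$. Thus $\E\phi_t=q_{i,t}$, and
\[
\E\ln W_T\le\ln n+\sum_t q_{i,t}\le T/5 .
\]
Suppose that $\err_{D_i}(f)>\epsilon$. With probability at least
$1-(1-\epsilon)^n\ge1-1/e$, the batch contains an example mislabeled by $f$. At
least $T/2$ of the hypotheses mislabel this example, so then $W_T\ge2^{T/2}$. Since
$W_T\ge1$ always,
\[
\E\ln W_T\ge\Big(1-\frac1e\Big)\frac{\ln 2}{2}\,T>T/5,
\]
a contradiction.
\end{proof}

\subsection{Balancing the players}

Let $r_{i,t}$ be the probability that $b_{i,t}=1$, conditional on everything before
step (4) of round $t$. In Algorithm~\ref{alg} we have $r_{i,t}=q_{i,t}$. The separate
name lets us reuse the next lemma in Section~\ref{noisy}.

\begin{lemma}\label{players}
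Suppose that in every round, conditional on the earlier rounds,
$\E\sum_i p_{i,t}r_{i,t}\le1/40$. Then, with probability at least $1-\delta$,
\[
\sum_{t=1}^T r_{i,t}\le\frac{T}{10}+4\ln\frac k\delta\qquad\text{for every player } i .
\]
\end{lemma}

\begin{proof}
Let $L_{i,t}=\sum_{s\le t}r_{i,s}$, and put
\[
U_t=\sum_i u_{i,t},\qquad V_t=\sum_i\frac{e^{L_{i,t}/2}}{u_{i,t}},
\qquad\text{so that } U_0=V_0=k .
\]
Round $t$ multiplies $U$ by $1+\sum_i p_{i,t}b_{i,t}$, which has conditional mean at
most $1+1/40$. It multiplies the $i$th term of $V$ by $e^{r_{i,t}/2}\,2^{-b_{i,t}}$,
whose mean, conditional on everything before step (4), is
$e^{r_{i,t}/2}(1-r_{i,t}/2)\le1$. Hence $\E[U_T+V_T]\le2ke^{T/40}$. By the AM--GM
inequality and then Markov's inequality,
\[
2\max_i e^{L_{i,T}/4}\le U_T+V_T\le 2ke^{T/40}/\delta
\]
with probability at least $1-\delta$. Take logarithms.
\end{proof}

\subsection{Sample and communication complexity}

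\begin{theorem}\label{main}
With probability at least $1-\delta$, Algorithm~\ref{alg} leaves all players with a
classifier $f$ such that $\err_{D_i}(f)\le\epsilon$ for every $i$. On every run, its
sample complexity is
\[
O\Big(\frac{d+k}{\epsilon}\log\frac{k}{\epsilon\delta}\Big),
\]
and it communicates
\[
O\Big(d\log\frac{k}{\epsilon\delta}\Big)\text{ examples}
\qquad\text{and}\qquad
O\Big(k\log(2d)\log\frac{k}{\epsilon\delta}\Big)\text{ further bits.}
\]
\end{theorem}

\begin{proof}
Condition on the rounds before round $t$. The examples posted in round $t$ are, up
to order, $m$ independent draws from $Q_t=\sum_i p_{i,t}Q_{i,t}$. They are labeled by
$h^*$, so a consistent $h_t$ exists, and Theorem~\ref{vc} gives
\[
\E\sum_i p_{i,t}q_{i,t}=\E\,\err_{Q_t}(h_t)\le 1/40 .
\]
By Lemma~\ref{players}, with probability at least $1-\delta$ every player $i$ has
\[
\ln n+\sum_t q_{i,t}\le\frac T{10}+4\ln\frac{kn}{\delta}
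\le\frac{T}{10}+\frac{4T}{50}<\frac T5 .
\]
Lemma~\ref{batch} then gives $\err_{D_i}(f)\le\epsilon$ for every $i$.

Each of the $T$ rounds draws $(m+k)n$ examples. It posts $m$ examples, $k$ integers
between $0$ and $m$, and $k$ bits.
\end{proof}

To recover the bounds of \citet{BHR21}, fix $\delta$ and note that
$\log(k/\epsilon)=O(\log(k)\log(1/\epsilon))$ for $\epsilon\le1/2$. The sample
complexity is $\tilde O(\log(k)\,d/\epsilon)$ whenever $k=O(d)$, and in particular
when $k\ln(k)=O(d)$. For all $k$, the communication is
$O(d\log(k)\log(1/\epsilon))$ examples and $\tilde O(k\log(d)\log(1/\epsilon))$ bits.
The last $\tilde O$ absorbs one factor of $\log k$, as it does in their Theorem~10.
Since $f$ is common to all players, the centralized bounds in their Appendix~C
follow as well.

\section{Communication-aware personalized learning with classification noise}
\label{noisy}

Now suppose that each label seen by player $i$ is flipped independently with
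probability $\eta_i$, a rate the player knows. Error is still measured against
$h^*$. \citet{BHR21} treat the regime $\etamax=\max_i\eta_i\le\epsilon$ by switching
to the agnostic booster of \citet{CBC16}. Here Lemmas~\ref{batch} and~\ref{players}
can be kept, because noise this rare can be canceled on a batch of size $n$ at
constant cost. The cancellation is the unbiased estimator of \citet{NDRT13},
applied to a whole batch and sampled with random signs as in \citet{TBG17}.

Fix a constant $\eta_0\in(0,1/2)$, put $\eta=\min\{\epsilon,\eta_0\}$, and assume
$\etamax\le\eta$. By flipping each of its labels with probability
$(\eta-\eta_i)/(1-2\eta_i)$, player $i$ makes its noise rate exactly $\eta$. We assume
this has been done, and set $\rho=(1-2\eta)^n$.

The procedure $\CNPICK(i,t)$ draws $n$ fresh noisy examples and flips each label
once more, independently with probability $\eta$. It sets $\sigma=1$ if it made an
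even number of these last flips, and $\sigma=-1$ otherwise. It then selects $(x,y)$
from the resulting batch with probability proportional to $w_{t-1}$, and returns
$(x,y,\sigma)$. We continue to write $Q_{i,t}$ for the distribution of the
\emph{noiseless} $\PICK(i,t)$.

\begin{lemma}\label{sign}
Fix $h_1,\dots,h_{t-1}$. For every classifier $h$, the output of
\textup{$\CNPICK(i,t)$} satisfies
\[
\E\big[\sigma\,\one[h(x)\ne y]\big]=\rho\cdot\err_{Q_{i,t}}(h).
\]
Moreover, $\rho\ge\rho_0$, where $\rho_0=(1-2\eta_0)^{2/\eta_0}$.
\end{lemma}

For a list of such triples, let $\hat e(h)$ be the average of
$\sigma\,\one[h(x)\ne y]/\rho$. Replace $\PICK$ by $\CNPICK$ in Algorithm~\ref{alg},
take $m=c_{\rho_0/320}\,d$, and change two steps.
\begin{itemize}
\item In step (3), $h_t\in H$ minimizes $\hat e$ on the $m$ posted triples.
\item In step (4), player $i$ computes $\hat e(h_t)$ on $\lceil(80/\rho_0)^2\rceil$
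fresh private triples, clips the value to $[0,1]$, and sets $b_{i,t}=1$ with that
probability and $b_{i,t}=0$ otherwise.
\end{itemize}

\begin{theorem}\label{noise}
If $\etamax\le\min\{\epsilon,\eta_0\}$, the modified algorithm satisfies all the
conclusions of Theorem~\ref{main}, with constants depending only on $\eta_0$ and with
one sign bit attached to each posted example.
\end{theorem}

For $k=O(d)$, this gives the bounds of Theorems 22 and 23 of \citet{BHR21}, and their
centralized versions, whenever $\etamax\le\epsilon$ is bounded away from $1/2$. It
does not give the dependence on $1-2\etamax$ stated there as $\etamax\to1/2$. We make
no claim about that limit, in which the permitted error $\epsilon\ge\etamax$ is
nearly that of random guessing.

\appendix
\section*{Appendix: Classification noise}

\subsubsection*{Proof of Lemma~\ref{sign}}
\begin{proof}
Condition on the $n$ unlabeled points. For one of them, let $a$ indicate that its
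label was corrupted by noise, and let $a'$ indicate that $\CNPICK$ flipped it. These
are independent bits of mean $\eta$, and the final label is correct exactly when
$a=a'$. We have
\begin{align*}
\E\big[(-1)^{a'}\one[a=a']\big]&=(1-\eta)^2-\eta^2=1-2\eta,\\
\E\big[(-1)^{a'}\one[a\ne a']\big]&=\eta(1-\eta)-(1-\eta)\eta=0 .
\end{align*}
Let $Y\in\{0,1\}^n$ be the final labeling of the batch. By independence across
points, $\E[\sigma\,\one[Y=v]]$ equals $\rho$ if $v$ is the correct labeling, and $0$
for every other $v$. Given the points and $Y$, the selection is independent of
$\sigma$, and for the correct labeling it is the selection made by $\PICK$. Summing
over $v$ and averaging over the points proves the identity.

The convex function $z\mapsto(1-2\eta_0)^{z/\eta_0}$ agrees with $1-2z$ at $z=0$ and
$z=\eta_0$. Hence $1-2\eta\ge(1-2\eta_0)^{\eta/\eta_0}$. Since
$\eta n\le\epsilon\lceil1/\epsilon\rceil\le2$, we get $\rho\ge\rho_0$.
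\end{proof}

\subsubsection*{Proof of Theorem~\ref{noise}}
\begin{proof}
Define $q_{i,t}=\err_{Q_{i,t}}(h_t)$ and $Q_t=\sum_i p_{i,t}Q_{i,t}$ as before, and
condition on the rounds before round $t$. Up to order, the posted triples are
independent and identically distributed. By Lemma~\ref{sign},
$\E\,\hat e(h)=\err_{Q_t}(h)$ for every fixed $h$. The quantity $\rho\,\hat e(h)$ is the
difference of the empirical frequencies of the sets
\[
\{(x,y,\sigma):h(x)\ne y,\ \sigma=1\}\qquad\text{and}\qquad
\{(x,y,\sigma):h(x)\ne y,\ \sigma=-1\}.
\]
As $h$ ranges over $H$, each of these two families has VC-dimension at most $d$. So
Theorem~\ref{vc} shows that $\Delta=\sup_{h\in H}|\hat e(h)-\err_{Q_t}(h)|$ has mean at
most $2(\rho_0/320)/\rho\le1/160$. Since $h_t$ minimizes $\hat e$ and
$\err_{Q_t}(h^*)=0$,
\[
\E\sum_i p_{i,t}q_{i,t}=\E\,\err_{Q_t}(h_t)\le2\,\E\Delta\le1/80 .
\]

Next, condition on everything before step (4). The private estimate of player $i$
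has mean $q_{i,t}$, by Lemma~\ref{sign}. It averages at least $(80/\rho_0)^2$
independent terms of absolute value at most $1/\rho_0$, so its standard deviation is
at most $1/80$. Clipping cannot move it further from $q_{i,t}\in[0,1]$. Therefore
$|r_{i,t}-q_{i,t}|\le1/80$.

These two bounds give the hypothesis of Lemma~\ref{players}. With probability at
least $1-\delta$, every player $i$ thus has
\[
\ln n+\sum_t q_{i,t}\le\frac{T}{80}+\frac T{10}+4\ln\frac{kn}\delta
\le\Big(\frac1{80}+\frac1{10}+\frac4{50}\Big)T<\frac T5 ,
\]
and Lemma~\ref{batch} gives $\err_{D_i}(f)\le\epsilon$. Each round makes $O(d+k)$ calls
to $\CNPICK$, each of which draws $n$ examples. It posts $m=O(d)$ triples, $k$ integers
between $0$ and $m$, and $k$ bits.
\end{proof}

\end{document}
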